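\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\ave}{ave}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\bias}{bias}

\begin{document}

\begin{frontmatter}
\title{A Short Derivation of the Finite Sample Breakdown Point of PCS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Projection Congruent Subset (PCS) estimates of location and scatter are the
mean and covariance of $h$ observations selected from $n$. A theorem of Schmitt,
\"Ollerer and Vakili states that both have breakdown point $(n-h+1)/n$ at data in
general position. This note gives a short, direct proof that uses neither
equivariance nor any earlier result on breakdown points.
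\end{abstract}
\begin{keyword}
breakdown point \sep Projection Congruent Subset \sep barycentric coordinates.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A single outlier can carry the sample mean and covariance arbitrarily far. A
common remedy is to compute them on a selected part of the data. The protection
so obtained is measured by the finite sample breakdown point \citep{D82}, the
least fraction of the sample that an adversary must control to make the error
unbounded. The Projection Congruent Subset (PCS) method of \citet{VS14} is a
selection rule of this kind, and its breakdown point was given by \citet{SOV14}.
Our aim is a simpler proof of their result.

The setting is a sample $X=(x_1,\dots,x_n)$ in $\mathbb{R}^p$, with $n>p+1>2$,
of which we see only a corrupted version $Y=(y_1,\dots,y_n)$. PCS retains
$h=\lceil (n+p+1)/2\rceil$ observations. All that we use about $h$ is
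\begin{equation}\label{eq:h}
h\leqslant n\qquad\text{and}\qquad 2h-n\geqslant p+1,
\end{equation}
so the results also hold for every larger subset size.

The only earlier proof known to us is that of \citet{SOV14}; the breakdown
analysis in \citet{SV16} concerns a different estimator. That proof combines two
lemmas on the PCS criterion in an argument by contradiction. For the matching
upper bound, it establishes affine equivariance and appeals to \citet{D87}. We
keep two of its ideas: the selected subset is compared with an uncontaminated
one, and it is examined along hyperplanes through its own genuine members. We
also use two standard devices. One is to bound scatter from below by means of
$p+1$ genuine points \citep[see][]{LR91,GR05}, and the other is to translate part
of the sample \citep{D82,LR91}.

There are three simplifications. First, one inequality, \eqref{eq:low}, excludes
an exact fit and bounds from below the smallest eigenvalue, the denominators of
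the criterion and the heights of all genuine simplices. Second, distances to the
facets of such a simplex are, up to sign and scale, barycentric coordinates. This
places the selected points in an explicit ball, with no argument by
contradiction. Third, one translation breaks down both estimators whichever
subset is selected, so equivariance and the bound of Davies are not needed.

The direct route also settles two delicate points. Lemma~2 of \citet{SOV14} shows
that \emph{some} contamination makes the criterion of a contaminated subset
large, whereas the theorem needs a bound valid for \emph{every} contamination.
Lemma~\ref{lem} below is such a bound. In addition, the bound of Davies concerns
scatter. For location it can be exceeded \citep{Z03}, although it does hold under
an extra condition that subset means satisfy \citep{R05}.

Section~\ref{s2} recalls the PCS criterion and Section~\ref{s3} the definition of
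breakdown. The proof is in Section~\ref{s4}.

\section{The PCS criterion}\label{s2}

For a hyperplane $A=\{z:u'z=b\}$ with $\|u\|=1$, let $d_i(A)=|u'y_i-b|$ be the
distance from $y_i$ to $A$, and let $d_{(h)}(A)$ be the $h$th smallest of these
distances. For a set $H$ of indexes, put
\[
m(H,A)=\ave_{i\in H}d_i^2(A),\qquad H^A=\{i:d_i(A)\leqslant d_{(h)}(A)\}.
\]
For an $h$-subset $H$, let $B(H)$ consist of the hyperplanes spanned by $p$
affinely independent observations with indexes in $H$. Counted with or without
multiplicity, there are at most $K=\binom{h}{p}$ of them. (\citet{SOV14} write
hyperplanes as $a'z=1$. Our notation also covers those through the origin, as the
translation equivariance of PCS requires.)

Suppose that no hyperplane contains $h$ observations. The \emph{incongruence
index} of $H$, along $A$ and overall, is then
\[
I(H,A)=\log\frac{m(H,A)}{m(H^A,A)},\qquad I(H)=\ave_{A\in B(H)}I(H,A),
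\]
and $H^*$ is any $h$-subset that minimizes $I(H)$. If instead a hyperplane
contains $h$ or more observations (an \emph{exact fit}), $H^*$ indexes all the
observations on it. The PCS estimates are
\[
t^*(Y)=\ave_{i\in H^*}y_i,\qquad
S^*(Y)=\ave_{i\in H^*}\,(y_i-t^*(Y))(y_i-t^*(Y))'.
\]

By the definition of $d_{(h)}$, every $h$-subset $H$ satisfies
\begin{equation}\label{eq:max}
m(H^A,A)\leqslant d_{(h)}^2(A)\leqslant\max_{i\in H}d_i^2(A)\leqslant h\,m(H,A),
\end{equation}
so that $I(H,A)+\log h\geqslant0$. The term $\log h$ allows for tied distances,
which can give $H^A$ more than $h$ members.

\subsection{Illustrative Example}

Let $p=2$ and suppose that $(0,0)$, $(1,0)$ and $(0,1)$ are among the
observations indexed by $H$. Both coordinate axes $A_1,A_2$ then belong to
$B(H)$, and
\[
m(H,A_1)+m(H,A_2)=\ave_{i\in H}\|y_i\|^2 .
\]
A remote outlier may lie close to one axis, but not to both. Bounding just two of
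the numerators in $I(H)$ therefore bounds every member of $H$. In
Section~\ref{s4}, the facets of a genuine simplex play the part of the axes.

\section{Finite sample breakdown point}\label{s3}

Call the index $i$ \emph{genuine} if $y_i=x_i$, and let $\mathcal{Y}_c$ be the
set of samples $Y$ with at least $n-c$ genuine indexes. We make one assumption on
$X$ and none on the outliers.

\begin{definition}
$X$ is in \emph{general position} if every $p+1$ of its points are affinely
independent.
\end{definition}

Since $h\geqslant p+1$, this makes $S^*(X)$ positive definite. For a positive
semidefinite matrix with eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_p$,
write $\cond=\lambda_1/\lambda_p$, read as $\infty$ if $\lambda_p=0$. As in
\citet{SOV14}, the biases are
\begin{align*}
\bias(t^*,X,c)&=\sup_{Y\in\mathcal{Y}_c}\|t^*(Y)-t^*(X)\|,\\
\bias(S^*,X,c)&=\sup_{Y\in\mathcal{Y}_c}
 \cond\bigl(S^*(X)^{-1/2}S^*(Y)S^*(X)^{-1/2}\bigr).
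\end{align*}
The breakdown point $\varepsilon_n^*$ of either estimator is the least $c/n$ at
which its bias is infinite. Condition numbers are submultiplicative, so the one
displayed differs from $\cond S^*(Y)$ by at most the fixed factor $\cond S^*(X)$.
Hence $S^*$ breaks down exactly when $\cond S^*(Y)$ is unbounded on
$\mathcal{Y}_c$, and $t^*$ exactly when $\|t^*(Y)\|$ is.

\section{Finite sample breakdown point of PCS}\label{s4}

Let $X$ be in general position. It enters the bounds through two positive
numbers, $D$ and $\delta$, given by
\[
D=\max_{i,j}\|x_i-x_j\|,\qquad
\delta^2=\min_{|J|=p+1}\lambda_p\Bigl(\frac1n\sum_{i\in J}
(x_i-\bar x_J)(x_i-\bar x_J)'\Bigr),
\]
where $\bar x_J=\ave_{i\in J}x_i$. The following lemma says that the selected
points can neither flatten nor escape.

\begin{lemma}\label{lem}
There is a finite $R$, depending only on $X$ and $h$, such that for every
$Y\in\mathcal{Y}_{n-h}$ we have $\lambda_p(S^*(Y))\geqslant\delta^2$, and the
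points $y_i$, $i\in H^*$, lie in a ball of radius $R$ centered at a point of $X$.
\end{lemma}

\begin{proof}
By \eqref{eq:h}, any set $H$ of at least $h$ indexes contains a set $J$ of $p+1$
genuine ones. A sum of squared deviations is smallest about the mean, so for
every hyperplane $A=\{z:u'z=b\}$,
\begin{equation}\label{eq:low}
m(H,A)\geqslant\frac1n\sum_{i\in J}d_i^2(A)
\geqslant\frac1n\sum_{i\in J}\bigl(u'(x_i-\bar x_J)\bigr)^2\geqslant\delta^2 .
\end{equation}
Thus there is no exact fit. Taking $H=H^*$ and $b=u't^*(Y)$ gives
$u'S^*(Y)u\geqslant\delta^2$ for every unit vector $u$, which is the first claim.

Let $G$ be a set of $h$ genuine indexes. If $A$ passes through a point of $X$,
then $d_i(A)\leqslant D$ for all $i\in G$, so $m(G,A)\leqslant D^2$ and, by
\eqref{eq:max}, $m(H^A,A)\leqslant D^2$. Every $A\in B(G)$ is of this kind, and
$m(H^A,A)\geqslant\delta^2$ by \eqref{eq:low}, so
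\[
I(H^*)\leqslant I(G)\leqslant\log(D^2/\delta^2).
\]
The numbers $I(H^*,A)+\log h$, $A\in B(H^*)$, are nonnegative, so none exceeds
their sum, which is at most $K\log(hD^2/\delta^2)$. Hence, for $i\in H^*$ and any
$A\in B(H^*)$ through a point of $X$,
\begin{equation}\label{eq:slab}
d_i^2(A)\leqslant h\,m(H^*,A)=h\,e^{I(H^*,A)}\,m(H^A,A)\leqslant W^2,
\end{equation}
where $W=D\,(hD^2/\delta^2)^{K/2}$.

Renumber so that $J=\{1,\dots,p+1\}$ consists of genuine members of $H^*$. Fix
$i\in H^*$ and write
\[
y_i=x_{p+1}+\sum_{j=1}^p\beta_j\,(x_j-x_{p+1}).
\]
Let $A_j\in B(H^*)$ be the hyperplane through all of $x_1,\dots,x_{p+1}$ except
$x_j$. The signed distance to $A_j$ is an affine function vanishing at those $p$
points, so $d_i(A_j)=|\beta_j|\,d_j(A_j)$. Now $d_i(A_j)\leqslant W$ by
\eqref{eq:slab}. Also $d_j(A_j)\geqslant\delta$, because for $A=A_j$ the first
sum in \eqref{eq:low} has $d_j^2(A_j)$ as its only nonzero term. Therefore
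$|\beta_j|\leqslant W/\delta$ for each $j$, and
$\|y_i-x_{p+1}\|\leqslant R:=pDW/\delta$.
\end{proof}

Both theorems of \citet{SOV14} now follow, beginning with the one for scatter.

\begin{theorem}\label{thm:S}
Let $n>p+1>2$. If $X$ is in general position, then
\[
\varepsilon_n^*(S^*,X)=\frac{n-h+1}{n}.
\]
\end{theorem}

\begin{proof}
Let $c\leqslant n-h$. Points in a ball of radius $R$ have variance at most $R^2$
in every direction, so Lemma~\ref{lem} gives $\cond S^*(Y)\leqslant R^2/\delta^2$
on $\mathcal{Y}_c$.

Let $c=n-h+1$, and form $Y_s$ by adding $s>D$ to the first coordinate of $c$
points of $X$. The determinant of each simplex of $Y_s$ is a polynomial in $s$
that is nonzero at $s=0$. So for large $s$ the sample $Y_s$ is in general
position, $|H^*|=h$ and $S^*(Y_s)$ is nonsingular. Only $h-1$ points stay in
place, and by \eqref{eq:h} fewer than $h$ are moved, so $H^*$ contains a point of
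each kind. Their first coordinates differ by at least $s-D$, so one of the two is
at least $(s-D)/2$ from the mean of that coordinate. The second coordinates have
not changed. Hence the diagonal entries of $S^*(Y_s)$ satisfy
\[
\lambda_1\geqslant S^*_{11}\geqslant\frac{(s-D)^2}{4h},\qquad
\lambda_p\leqslant S^*_{22}\leqslant D^2,
\]
and $\cond S^*(Y_s)\to\infty$ as $s\to\infty$.
\end{proof}

The same ball and the same translation settle the case of location.

\begin{theorem}\label{thm:t}
Let $n>p+1>2$. If $X$ is in general position, then
\[
\varepsilon_n^*(t^*,X)=\frac{n-h+1}{n}.
\]
\end{theorem}

\begin{proof}
For $c\leqslant n-h$, the mean $t^*(Y)$ lies in the ball of Lemma~\ref{lem}, so
$\|t^*(Y)\|\leqslant R+\max_i\|x_i\|$. For $c=n-h+1$, take $Y_s$ as above. Since
$H^*$ contains a moved point, the first coordinate of $t^*(Y_s)$ is at least
$s/h-\max_i\|x_i\|$, which tends to infinity with $s$.
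\end{proof}

For $h=\lceil(n+p+1)/2\rceil$, the common value is $\lfloor(n-p+1)/2\rfloor/n$,
the largest possible for an affine equivariant estimator of scatter \citep{D87}.

\end{document}
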